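\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsfonts,amsmath,amsthm}

\title{A Short Proof of the Matching Characterization\\
of MAP- and MLE-Based Teaching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\eset}{\emptyset}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\ol}{\overline}
\newcommand{\prim}{\mathrm{prim}}

\DeclareMathOperator{\MAPTD}{MAP\mbox{-}TD}
\DeclareMathOperator{\MLETD}{MLE\mbox{-}TD}
\DeclareMathOperator{\SMN}{SMN}

\begin{document}

\maketitle

\begin{abstract}
Suppose that a teacher presents labeled examples to a learner who
mistakes them for a random sample and answers with the most probable
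concept. Different concepts need different samples, so the teacher must
at least match the concepts with samples they are consistent with.
The central theorem of Simon and Telle says that, in three modes of
sampling, this is the only obstacle: the MAP-teaching dimension equals
a saturating matching number. We give a short and self-contained proof.
Without replacement, a single greedy construction handles ordered and
unordered sampling, for MAP- and for MLE-learners. With replacement,
add-one smoothing yields an optimal MAP-learner in closed form.
The remaining identity stated by Simon and Telle, for MLE-learners and
sampling with replacement, turns out to be false. We give a
counterexample and prove the correct identity.
\end{abstract}

\section{Introduction} \label{sec:introduction}

In \emph{machine teaching}, a learner has to identify a target concept
from a class $C$, and the examples come from a teacher who wants to get
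by with few of them. How few depends on what teacher and learner may
assume about each other. Different assumptions have led to the classical
model~\cite{SM1991,GK1995}, to recursive teaching~\cite{ZLHZ2011} and to
no-clash teaching~\cite{KSZ2019}, among others.

Learners who reason probabilistically were studied by Zhu~\cite{Z2013}
and by Ferri et al.~\cite{FHT2022}. Simon and Telle~\cite{ST2024}
extended the latter work to the model considered here. Their learner
returns the concept of maximum a-posteriori probability (MAP) or of
maximum likelihood (MLE). It assumes that sampling is ordered ($O$) or
unordered ($\ol{O}$), and with replacement ($R$) or without ($\ol{R}$).
Their central result~\cite[Corollary~5.3]{ST2024}\footnote{Statement
numbers and all comments on~\cite{ST2024} refer to the arXiv version of
July 2023. We have not compared it with the text of the journal version.}
concerns binary concepts taught by labeled examples. It asserts, for each
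sampling mode $(\alpha,\beta) \neq (O,R)$, that
\begin{eqnarray}
\MAPTD^{\alpha,\beta}(C) & = & \SMN(G(C)^{\alpha,\beta}) \enspace ,
\label{eq:map} \\
\MLETD^{\alpha,\beta}(C) & = & \SMN(G(C)^{\alpha,\beta}_{\neq\eset})
\enspace . \label{eq:mle}
\end{eqnarray}
On the left is the number of examples needed to teach the best possible
learner. On the right is the smallest $d$ such that the concepts can be
assigned distinct consistent samples of size at most $d$, non-empty ones
in the case of~(\ref{eq:mle}). Matching numbers of this kind have since
been studied in their own right~\cite{S2024,ST2025}, but we know of no
proof of the characterization other than the original one.

That proof turns a matching into a learner by three separate
constructions. The one for $(\ol{O},\ol{R})$ needs an estimate for rare
samples and a distinction of three cases. The one for $(O,\ol{R})$ needs
a rearrangement inequality, an evaluation of the likelihoods, a
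classification of all ties and a perturbation that breaks them. The one
for $(\ol{O},R)$ has a gap. This paper contributes the following:
\begin{enumerate}
\item
For $\beta = \ol{R}$, one argument proves both identities in both modes.
We treat the concepts in order of decreasing sample size, and we let each
concept outbid its predecessors on its own sample.
See Section~\ref{subsec:without}.
\item
For the mode $(\ol{O},R)$, we prove~(\ref{eq:map}) with an explicit
learner and one application of Gibbs' inequality. No small parameter is
involved, and the empty sample needs no special care.
See Section~\ref{subsec:with}.
\item
For the mode $(\ol{O},R)$, identity~(\ref{eq:mle}) is false. It becomes
true if ``non-empty'' is replaced by ``primitive'', which means that the
multiplicities in the sample have greatest common divisor~$1$.
See Theorem~\ref{th:primitive} and Section~\ref{subsec:counterexample}.
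\end{enumerate}

Several ingredients are taken from~\cite{ST2024}, and are proved again
here. These are the two easy bounds (Remarks~\ref{rem:lower}
and~\ref{rem:full}), the learner in Theorem~\ref{th:primitive} together
with the use of Gibbs' inequality, and the slightly raised prior at the
end of Lemma~\ref{lem:without}. The distribution in Lemma~\ref{lem:bid}
appears there with the fixed value $p=1/2$, and the symmetry argument in
that lemma appears there for unordered sampling. The simplification comes
from choosing $p$ anew for each concept, in the right order. Add-one
smoothing is Laplace's rule of succession, and its relation to Dirichlet
priors is classical. Learners with such priors were used in teaching by
Zhu~\cite[Example~5]{Z2013}.

\section{Definitions and Notations} \label{sec:definitions}

This section recalls the model of~\cite{ST2024}. We write $A(z)$ for the
multiplicity of $z$ in a multiset $A$, and we set $0^0=1$. If $w$ is a
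non-negative and non-zero function on a finite set, for instance a
non-empty multiset, then $\widehat{w} = w/\sum_y w(y)$ is the
distribution proportional to~$w$.

\subsection{Concepts and Samples}

Let $C$ be a finite set of at least two \emph{concepts}, let $Z$ be a
finite set of \emph{observations}, and let $\models$ be a
\emph{consistency relation} between them. The sets
$Z_c = \{z \in Z: c \models z\}$ are assumed to be non-empty, since
otherwise there is no learner.

\begin{example}[Labeled Examples] \label{ex:labeled}
Let $C$ be a class of $0,1$-valued functions on a set $X$ of $m$
instances, let $Z = X \times \{0,1\}$, and let $c \models (x,b)$ mean
$c(x)=b$. Then the sets $Z_c$ are pairwise distinct and of size $m$.
\end{example}

The set $\cZ^{\alpha,\beta}$ of \emph{samples} consists of the finite
sequences over $Z$ in mode $(O,R)$, of the finite multisets in mode
$(\ol{O},R)$, of the repetition-free sequences in mode $(O,\ol{R})$, and
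of the subsets of $Z$ in mode $(\ol{O},\ol{R})$. The size $|A|$ of a
sample counts repetitions. We write $c \models A$ if all elements of $A$
lie in $Z_c$. The \emph{order} of a mapping
$T: C \to \cZ^{\alpha,\beta}$ is $\max_{c}|T(c)|$.

For a distribution $q$ on $Z$, let $P^{\alpha,\beta}(A|q)$ be the
probability that $|A|$ draws produce $A$. For $\beta = R$, the draws are
independent and distributed according to $q$. For $\beta = \ol{R}$, each
draw follows $q$ conditioned on the observations not drawn so far; here
$|A|$ must not exceed the size of the support of $q$.
For $\alpha = \ol{O}$, the order of the draws is forgotten.
In particular,
\begin{equation} \label{eq:multinomial}
P^{\ol{O},R}(A|q) = \frac{|A|!}{\prod_{z}A(z)!} \cdot
\prod_{z \in Z} q(z)^{A(z)} \enspace .
\end{equation}
We drop the superscripts when the mode is clear.

\subsection{Learners and Teachers}

\begin{definition}[Learner]
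A \emph{MAP-learner} $L$ consists of a strictly positive prior
distribution $(P(c))_{c \in C}$ and, for each $c \in C$, a distribution
$q_c = P(\cdot|c)$ whose support is contained in $Z_c$.
The \emph{score} of $c$ on a sample $A$ is $P(c) \cdot P(A|q_c)$.
The output $L(A)$ is the concept of highest score if this concept is
unique, and a question mark otherwise. For $\beta = \ol{R}$, the output
is also a question mark if $|A|$ exceeds the size of the support of some
$q_c$. If the prior is uniform, then $L$ is called an \emph{MLE-learner}.
\end{definition}

\begin{definition}[Teacher and Teaching Dimension]
A \emph{teacher} for $L$ is a mapping $T: C \to \cZ^{\alpha,\beta}$ with
$L(T(c)) = c$ for all $c \in C$. The smallest order of a teacher for any
MAP-learner (resp.~MLE-learner) is denoted by $\MAPTD^{\alpha,\beta}(C)$
(resp.~$\MLETD^{\alpha,\beta}(C)$). It is $\infty$ if there is no such
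teacher.
\end{definition}

\section{Teachers and Saturating Matchings} \label{sec:smn}

Let $G(C)^{\alpha,\beta}$ be the bipartite graph that joins $c \in C$ to
$A \in \cZ^{\alpha,\beta}$ whenever $c \models A$. Deleting the empty
sample gives $G(C)^{\alpha,\beta}_{\neq\eset}$. A multiset is
\emph{primitive} if it is non-empty and its multiplicities have greatest
common divisor $1$. Deleting all other multisets from $G(C)^{\ol{O},R}$
gives $G(C)^{\ol{O},R}_{\prim}$. In each of these graphs $G$, a
\emph{saturating matching} is an injective mapping that sends every
concept to one of its neighbors. The smallest order of such a mapping is
the \emph{saturating matching number} $\SMN(G)$.

\begin{remark} \label{rem:lower}
Every teacher is a saturating matching in $G(C)^{\alpha,\beta}$, and a
teacher for an MLE-learner does not use the empty sample. Hence
``$\ge$'' holds in~(\ref{eq:map}) and~(\ref{eq:mle}).
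\end{remark}

\begin{proof}
$T$ is injective because $L(T(c))=c$. The score of $c$ on $T(c)$ exceeds
that of another concept and is therefore positive, so $c \models T(c)$.
On the empty sample, the scores are the priors, and these are tied for an
MLE-learner.
\end{proof}

\noindent
For sampling with replacement, we need one standard fact.

\begin{remark}[Gibbs' Inequality] \label{rem:gibbs}
Let $w$ be a non-negative and non-zero function on a finite set $Y$.
Among the distributions $q$ on $Y$, the unique maximizer of
$\prod_{y}q(y)^{w(y)}$ is $\widehat{w}$.
\end{remark}

\begin{proof}
Let $y$ range over the support of $w$. The weighted AM--GM inequality
gives $\prod_y (q(y)/\widehat{w}(y))^{\widehat{w}(y)} \le \sum_y q(y)
\le 1$, with equality throughout only for $q = \widehat{w}$.
\end{proof}

\begin{theorem} \label{th:primitive}
$\MLETD^{\ol{O},R}(C) = \SMN(G(C)^{\ol{O},R}_{\prim})$.
\end{theorem}

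\begin{proof}
By~(\ref{eq:multinomial}), an MLE-learner with input $A \neq \eset$
maximizes $\prod_z q_c(z)^{A(z)}$. Dividing the multiplicities by their
greatest common divisor does not change its output. So a teacher may as
well use primitive multisets only, and Remark~\ref{rem:lower} gives
``$\ge$''. Conversely, let $M$ be a saturating matching that uses
primitive multisets only. Then the distributions $q_c = \widehat{M(c)}$
are pairwise distinct. By Gibbs' inequality, $M$ is a teacher for the
MLE-learner that they define.
\end{proof}

\section{The Characterization for Labeled Examples} \label{sec:labeled}

Throughout this section, $(C,Z,\models)$ and $m = |X|$ are as in
Example~\ref{ex:labeled}. The following theorem covers all cases
of~(\ref{eq:map}) and~(\ref{eq:mle}) except for the one that is replaced
by Theorem~\ref{th:primitive}.

\begin{theorem} \label{th:main}
For each sampling mode $(\alpha,\beta) \neq (O,R)$, we have
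\[ \MAPTD^{\alpha,\beta}(C) = \SMN(G(C)^{\alpha,\beta}) \enspace . \]
If $\beta = \ol{R}$, then also
$\MLETD^{\alpha,\beta}(C) = \SMN(G(C)^{\alpha,\beta}_{\neq\eset})$.
\end{theorem}

\noindent
The next remark allows us to confine ourselves to matchings of order less
than $m$.

\begin{remark} \label{rem:full}
In every mode,
$\MAPTD^{\alpha,\beta}(C) \le \MLETD^{\alpha,\beta}(C) \le m$.
\end{remark}

\begin{proof}
Let $q_c$ be uniform on $Z_c$, and teach $c$ by listing all of $Z_c$.
Only $c$ has a positive score on this sample.
\end{proof}

\subsection{Sampling without Replacement} \label{subsec:without}

Fix either of the modes $(O,\ol{R})$ and $(\ol{O},\ol{R})$. A concept can
make its own sample almost certain without doing the same for any other
sample that is at least as large:

\begin{lemma} \label{lem:bid}
Let $c \models B$, $|B| < m$ and $2/3 \le t < 1$. There is a distribution
$q$ with support $Z_c$ such that $P(B|q) > t$, whereas $P(A|q) < 2/3$ for
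every sample $A \neq B$ with $|B| \le |A| < m$.
\end{lemma}

\begin{proof}
List $B$ as $z_1,\ldots,z_d$, in the given order if $B$ is a sequence.
Choose $0<p<1$ with $p^d > t$. Set $q(z_i) = p(1-p)^{i-1}$ and spread the
remaining mass $(1-p)^d$ evenly over the other $m-d$ elements of $Z_c$.
Once $z_1,\ldots,z_{i-1}$ have been drawn, mass $(1-p)^{i-1}$ is left, so
$z_i$ comes next with probability $p$. The event $E$ that the first $d$
draws are $z_1,\ldots,z_d$, in this order, thus has probability $p^d$.
Hence $P(B|q) > t$.

Given $E$, the sample $A$ has probability at most $1/2$. Indeed, it is
impossible if $|A|=d$, and otherwise the next $|A|-d$ draws form one of
$\binom{m-d}{|A|-d} \ge 2$ equally likely sets. Therefore
$P(A|q) \le 1 - p^d/2 < 2/3$.
\end{proof}

\begin{lemma} \label{lem:without}
Every saturating matching $M$ in $G(C)^{\alpha,\ol{R}}$ of order less
than $m$ is a teacher for some MAP-learner. If $M$ does not use the empty
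sample, then it is a teacher for some MLE-learner.
\end{lemma}

\begin{proof}
Number the concepts $c_1,\ldots,c_n$ so that the samples $A_i = M(c_i)$
satisfy $|A_1| \ge \ldots \ge |A_n|$. We choose their distributions
$q_1,\ldots,q_n$ one after the other, applying Lemma~\ref{lem:bid} to
$c_i$, $A_i$ and
\[
t_i = \max\{2/3,\ P(A_i|q_1),\ldots,P(A_i|q_{i-1})\} \enspace ,
\]
except that we take $t_n = 2/3$ if $A_n = \eset$. We have $t_i < 1$: each
earlier $q_j$ has a support of size $m > |A_i|$, so its first draw may
fall outside $A_i$.

Let $A_i \neq \eset$. Then $P(A_i|q_j) \le t_i < P(A_i|q_i)$ for all
$j \neq i$. The first inequality holds for $j<i$ by the choice of $t_i$,
and for $j>i$ by Lemma~\ref{lem:bid}, since $|A_j| \le |A_i|$. With
uniform priors, the learner therefore returns $c_i$ on input $A_i$.
If $A_n = \eset$, then raise the prior of $c_n$ above the others by so
little that these outputs do not change. Now the learner also returns
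$c_n$ on input $\eset$.
\end{proof}

\subsection{Sampling with Replacement} \label{subsec:with}

Relative frequencies cannot tell a multiset from its multiples. They can
once every count has been increased by $1$, and a suitable prior has
exactly this effect.

\begin{lemma} \label{lem:with}
Every saturating matching $M$ in $G(C)^{\ol{O},R}$ of order less than $m$
is a teacher for some MAP-learner.
\end{lemma}

\begin{proof}
For $c \in C$ and $x \in X$, let $w_c(x)$ be $1$ plus the multiplicity of
$(x,c(x))$ in $M(c)$. Since $|M(c)| < m$, the minimum of $w_c$ is $1$.
Define a learner by
\[
q_c(x,c(x)) = \widehat{w}_c(x) \quad\mbox{and}\quad
P(c) \propto \prod_{x \in X}\widehat{w}_c(x) \enspace .
\]
Consider the input $M(c^*)$. A concept that is inconsistent with it has
score $0$. By~(\ref{eq:multinomial}), a consistent concept $c$ has score
\[ K \cdot \prod_{x \in X}\widehat{w}_c(x)^{w_{c^*}(x)} \enspace , \]
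where $K>0$ does not depend on $c$. By Gibbs' inequality, $c^*$ has the
highest score, and $c$ ties with it only if $c \models M(c^*)$ and $w_c$
is proportional to $w_{c^*}$. In that case $w_c = w_{c^*}$, as both have
minimum $1$. So $M(c)$ and $M(c^*)$ contain the same instances with the
same multiplicities, and both are labeled according to $c$. Hence
$M(c) = M(c^*)$ and $c = c^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Remark~\ref{rem:lower} gives ``$\ge$''. If the matching number in
question is at least $m$, then Remark~\ref{rem:full} gives ``$\le$''.
Otherwise, apply Lemma~\ref{lem:without} or Lemma~\ref{lem:with} to a
saturating matching of minimum order.
\end{proof}

\noindent
The comparison of the modes in~\cite[Corollary~5.3]{ST2024} follows as
well.

\begin{corollary}
$\MAPTD^{O,R}(C) = \MAPTD^{\ol{O},R}(C)$, and
$\MAPTD^{\alpha,\beta}(C) \le \MAPTD^{\ol{O},\ol{R}}(C)$ for each mode
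$(\alpha,\beta)$. The same holds for $\MLETD$.
\end{corollary}

\begin{proof}
With replacement, the probabilities of a sequence and of its multiset
differ by a factor that does not depend on the concept. This gives the
equality. The inequality follows from Theorems~\ref{th:primitive}
and~\ref{th:main}, because a set can be listed as a repetition-free
sequence, and is itself a multiset, primitive unless empty.
\end{proof}

\subsection{Why MLE-Learners Need Primitive Samples}
\label{subsec:counterexample}

Case~1 in the proof of~\cite[Theorem~4.2]{ST2024} infers different
relative frequencies from different multiplicities. This step fails for
$\{z\}$ and $\{z,z\}$, and it is used for both kinds of learners. For
MAP-learners, Lemma~\ref{lem:with} closes the gap. For MLE-learners, the
statement itself has to change.

\begin{example}
Let $m=10$. Consider the multisets of size $1$ or $2$ that are consistent
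with some function $X \to \{0,1\}$. There are $20$ of the form $\{z\}$,
$20$ of the form $\{z,z\}$ and $4\binom{10}{2} = 180$ with two different
instances, hence $220$ in total. Each is consistent with at least
$2^8 = 256$ functions, so we can greedily pick a different consistent
function for each of them. Let $C$ consist of these $220$ functions.
Only $200$ of the multisets are primitive. By Theorem~\ref{th:primitive},
\[
\SMN(G(C)^{\ol{O},R}_{\neq\eset}) \le 2 < \MLETD^{\ol{O},R}(C) \enspace .
\]
\end{example}

\noindent
The following bound was derived from~(\ref{eq:mle})
in~\cite[Theorem~5.6]{ST2024}. It survives the correction.

\begin{corollary}
$\MLETD^{\ol{O},R}(C) \le 1 + \MAPTD^{\ol{O},R}(C)$.
\end{corollary}

\begin{proof}
Let $M$ be a saturating matching of order $d = \MAPTD^{\ol{O},R}(C)$.
By Remark~\ref{rem:full}, we may assume $d<m$. If $M(c)$ is not
primitive, then it has no element of multiplicity $1$. Fill it up to size
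$d+1$ with new elements of $Z_c$, each taken once. The result is
primitive, is larger than all unchanged samples, and determines $M(c)$.
We obtain a saturating matching in $G(C)^{\ol{O},R}_{\prim}$ of order at
most $d+1$, and Theorem~\ref{th:primitive} applies.
\end{proof}

\paragraph{An Open Problem.}
Section~\ref{subsec:without} relies on every set $Z_c$ being larger than
all matched samples. This can fail in other settings, for instance when
only positive examples are allowed. Is there a matching characterization
for sampling without replacement that holds for every consistency
relation?

\appendix

\section{MAP-Learners for Arbitrary Consistency Relations}

Nothing above depends on this appendix. For the mode $(\ol{O},R)$,
identity~(\ref{eq:map}) is stated in~\cite[Theorem~4.2]{ST2024} for all
triples $(C,Z,\models)$. We determine when it holds in this generality.
Call a concept $c$ \emph{rigid} if $|Z_c|=1$.

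\begin{theorem}
$\MAPTD^{\ol{O},R}(C) = \SMN(G(C)^{\ol{O},R})$ holds if and only if no
two rigid concepts are consistent with the same observation.
\end{theorem}

\begin{proof}
Two such concepts have the same distribution under every learner, so one
of them is never returned. Then the left-hand side is infinite. The
right-hand side is finite, as every concept has infinitely many
neighbors.

Suppose that there is no such pair. Among the saturating matchings of
minimum order, let $M$ maximize the total size of the samples of the
rigid concepts. By Remark~\ref{rem:lower}, it suffices to make $M$ a
teacher. Write $M(c) = d_c \cdot p_c$, where $d_c = |M(c)|$ and $p_c$ is
a distribution on $Z_c$ (arbitrary if $d_c=0$). Set
$D_c = \max\{d_{c'}: p_{c'} = p_c\}$. A rigid $c$ has $d_c = D_c$, because
any other $c'$ with $p_{c'} = p_c$ is non-rigid and could exchange samples
with $c$.

Let $f_c(q) = \prod_z q(z)^{p_c(z)}$ and $0<\theta<1$. Choose priors and
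distributions $q_c$ on $Z_c$ with
\[
P(c) \propto \theta^{d_c^2} \quad\mbox{and}\quad
f_c(q_c) = \theta^{2(D_c-d_c)} \cdot f_c(p_c) \enspace .
\]
For rigid $c$, take $q_c = p_c$. Otherwise $f_c$ vanishes at some
distribution on $Z_c$, and $q_c$ exists by the intermediate value theorem.
Since $p_c$ is the unique maximizer of $f_c$, compactness shows that
$q_c \to p_c$ as $\theta \to 1$.

Fix $c^*$ and set $k = d_{c^*}$. If $k=0$, then $c^*$ has the unique
largest prior and is returned on input $\eset$. Let $k>0$ and
$c \neq c^*$. On input $M(c^*)$, the score of $c$ divided by that of
$c^*$ is
\[
\theta^{d_c^2-k^2} \cdot
\left(\frac{f_{c^*}(q_c)}{f_{c^*}(q_{c^*})}\right)^{k} \enspace .
\]
If $p_c = p_{c^*}$, then $d_c \neq k$ and this ratio equals
$\theta^{(d_c-k)^2} < 1$. If $p_c \neq p_{c^*}$, then its limit for
$\theta \to 1$ is less than $1$ by Gibbs' inequality. So $M$ is a teacher
once $\theta$ is close enough to $1$.
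\end{proof}

\begin{thebibliography}{9}

\bibitem{FHT2022}
C.~Ferri, J.~Hern\'andez-Orallo, and J.~A. Telle.
Non-cheating teaching revisited: A new probabilistic machine teaching
model. In \emph{Proceedings of IJCAI 2022}, pages 2973--2979, 2022.

\bibitem{GK1995}
S.~A. Goldman and M.~J. Kearns.
On the complexity of teaching.
\emph{Journal of Computer and System Sciences}, 50(1):20--31, 1995.

\bibitem{KSZ2019}
D.~Kirkpatrick, H.~U. Simon, and S.~Zilles.
Optimal collusion-free teaching.
In \emph{Proceedings of ALT 2019}, 2019.

\bibitem{SM1991}
A.~Shinohara and S.~Miyano.
Teachability in computational learning.
\emph{New Generation Computing}, 8(4):337--347, 1991.

\bibitem{S2024}
H.~U. Simon.
Greedy matchings in bipartite graphs with ordered vertex sets.
arXiv:2402.06729, 2024.

\bibitem{ST2024}
H.~U. Simon and J.~A. Telle.
MAP- and MLE-based teaching. arXiv:2307.05252, 2023.
Journal version: \emph{Journal of Machine Learning Research},
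25(96):1--34, 2024.

\bibitem{ST2025}
H.~U. Simon and J.~A. Telle.
The hierarchy of saturating matching numbers.
arXiv:2503.14061, 2025.

\bibitem{Z2013}
X.~Zhu.
Machine teaching for Bayesian learners in the exponential family.
In \emph{Advances in Neural Information Processing Systems 26}, 2013.
arXiv:1306.4947.

\bibitem{ZLHZ2011}
S.~Zilles, S.~Lange, R.~Holte, and M.~Zinkevich.
Models of cooperative teaching and learning.
\emph{Journal of Machine Learning Research}, 12:349--384, 2011.

\end{thebibliography}

\end{document}
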